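\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\wt}{\widetilde}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{Identifying the Moments of Permanent Income Shocks With Dependent Stationary Transitory Income}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what an infinitely long panel reveals about permanent income shocks when log earnings are a random walk with i.i.d.\ shocks plus an unspecified transitory component that is jointly stationary with these shocks. We consider shock distributions with all moments finite and an absolutely continuous component. If transitory income has a finite mean and may depend on permanent shocks at all leads and lags, the identified set consists exactly of the distributions with the true mean, variance and skewness. This remains so when transitory income is known to have all moments. If instead each permanent shock is independent of the past and transitory income has a finite $p$th moment, the first $\lfloor p\rfloor+2$ moments are identified. Any two distributions that share these moments generate the same data for some such transitory components.

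\vspace{0.4cm}
\noindent\textbf{Keywords:} Earnings dynamics, dependent income shocks, higher moments, sharp identified set
\end{abstract}

\section{Introduction}

Let residual log earnings be the sum of a permanent and a transitory component,
\begin{equation}\label{eq:ed}
\left.\begin{aligned}
y_{it}&=v_{it}+w_{it},\qquad t=0,1,2,\ldots,\\
v_{it}&=v_{i0}+\eta_{i1}+\cdots+\eta_{it},
\end{aligned}\quad\right\}
\end{equation}
where the permanent shocks $\eta_{it}$ are i.i.d.\ with distribution $F$, and transitory income $w_{it}$ is jointly stationary with them. We do not require $w_{it}$ to be linear, of finite order, mixing, or independent of the permanent shocks. Earnings changes are strongly skewed and leptokurtic (Guvenen et al., 2021). We ask when such features can be attributed to permanent risk.

Nonparametric identification results usually take the two components to be independent (Bonhomme and Robin, 2010; Arellano et al., 2017; Hu et al., 2019). Ben-Moshe (2018, 2023) lets shocks of the same date be dependent, while keeping independence across dates and a finite moving average for $w_{it}$. Yet a lost job may raise earnings volatility for years, and earnings start to fall before the job is lost (Jacobson et al., 1993). For second moments it has long been known that such dependence is harmless: the variance of the permanent shock is the same in every decomposition (Beveridge and Nelson, 1981; Cochrane, 1988).

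We settle the corresponding question for the whole distribution, in a panel of unlimited length. Suppose that $F$ has all moments and an absolutely continuous component, and that $E|w_{it}|^p<\infty$. Then a feature of $F$ is identified throughout the model if and only if it is a function of the first $r$ moments, with $r$ as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $p<1$ & $1\le p<2$ & $2\le p<3$ & $p\ge 3$\\
\midrule
Dependence at all leads and lags & 2 & 3 & 3 & 3\\
Permanent shock independent of the past & 2 & 3 & 4 & $\lfloor p\rfloor+2$\\
\bottomrule
\end{tabular}
\end{center}

In the usual case of finite variance, skewness therefore needs no restriction on dependence. Kurtosis does need one, and a restriction on timing is enough. That restriction does not deliver the fifth moment.

The closest mathematical work concerns the stochastic geyser problem. B\'artfai (1966) showed that a step distribution with a moment generating function can be recovered from a random walk observed with errors $o(\log t)$. Hal\'asz and Major (1977) showed that for general distributions even bounded errors can prevent recovery. Under an exponential moment, the coupling of Koml\'os, Major and Tusn\'ady (1975, 1976) hides everything except the mean and variance behind errors $O(\log t)$. Those errors are not required to be stationary. Our first theorem refines their dyadic construction to produce a stationary error with all moments, which is possible exactly when the third moments also agree. The passage from a tight error to a stationary one is a familiar idea (Schmidt, 1977; Alsmeyer and Mukherjee, 2019). Our second theorem uses an eigenfunction equation of the kind studied by Hansen and Scheinkman (2009), and a version for two different walks of the filling scheme in Rost (1971).

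\section{Identification}

We omit the index $i$. A \emph{structure} is a joint distribution of $v_0$ and $(\eta_t,w_t)_{t\in\Z}$. Two structures are \emph{observationally equivalent} if they imply the same distribution of $(y_t)_{t\ge0}$ in \eqref{eq:ed}. A distribution on $\mathbb R$ is \emph{regular} if all its moments are finite and its absolutely continuous component is not zero. A regular distribution may have atoms, for example at zero. Fix $p\in[0,\infty]$.

\begin{assumption}\label{as:stat}
The sequence $(\eta_t,w_t)_{t\in\Z}$ is strictly stationary, the $\eta_t$ are i.i.d., and $E|w_t|^p<\infty$. For $p=0$ no moment is required, and for $p=\infty$ all moments are required to be finite.
\end{assumption}

The initial level $v_0$ is unrestricted. Ergodicity is not assumed, so the law of transitory income and its dependence on permanent shocks may differ across individuals.

\begin{theorem}\label{th:three}
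Let $r=2$ if $p<1$ and $r=3$ if $1\le p\le\infty$. Take any structure that satisfies Assumption \ref{as:stat} and has a regular permanent shock distribution $F$, and let $\wt F$ be regular. There is an observationally equivalent structure that satisfies Assumption \ref{as:stat} and has permanent shock distribution $\wt F$ if and only if $F$ and $\wt F$ have the same first $r$ moments.
\end{theorem}

Skewness is recovered from the change in average earnings between two long adjacent windows. Averaging removes transitory income just fast enough to expose the third cumulant. For the converse, the two random walks are built together by repeated bisection. When three moments agree, the discrepancies created at the different scales are summable. The gap between the walks can then be made stationary and absorbed into transitory income.

Theorem \ref{th:three} gives the identified set at every such structure. For instance, earnings with regular symmetric permanent shocks, however leptokurtic, can always be rewritten with normal permanent shocks. The next assumption restricts timing.

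\begin{assumption}\label{as:past}
For every $t$, $\eta_{t+1}$ is independent of $(\eta_s,w_s)_{s\le t}$.
\end{assumption}

Transitory income may still respond in any way to current and past permanent shocks. The model of Ben-Moshe (2023) satisfies Assumptions \ref{as:stat} and \ref{as:past} when its pairs of shocks are identically distributed and the transitory shock has a finite $p$th moment.

\begin{theorem}\label{th:past}
Let $r=\lfloor p\rfloor+2$, with $r=\infty$ if $p=\infty$.
\begin{enumerate}
\item[(i)] Suppose that two observationally equivalent structures satisfy Assumptions \ref{as:stat} and \ref{as:past}. If the first $r$ moments of both permanent shock distributions are finite, then these moments coincide.
\item[(ii)] Suppose that $F$ and $\wt F$ are regular and have the same first $r$ moments. Then they are the permanent shock distributions of two observationally equivalent structures that satisfy Assumptions \ref{as:stat} and \ref{as:past}.
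\end{enumerate}
\end{theorem}

For part (i), the characteristic function of $-w_t$ given the history of earnings growth is an eigenfunction of an observed operator. The eigenvalue is the characteristic function of $\eta_t$. We compare two such eigenfunctions one order at a time. At each order their difference is a stationary martingale, so it is constant. Agreement up to order $j$ then forces agreement of the eigenvalues up to order $j+2$.

For part (ii), we construct stopping times at which the two walks have the same joint distribution of time and position, and let earnings catch up with permanent income only at these times. This is a converse to the higher order Wald identities (Chow et al., 1965). Unlike Theorem \ref{th:three}, part (ii) exhibits one equivalent pair for each $F$ and $\wt F$. It does not assert that identification fails at every structure.

Part (i) also allows earnings to anticipate permanent shocks by a bounded number $h$ of periods. If $\eta_{t+1}$ is independent of $\big((\eta_s)_{s\le t},(w_s)_{s\le t-h}\big)$, then $(\eta_{t+h},\,w_t-\eta_{t+1}-\cdots-\eta_{t+h})$ satisfies Assumption \ref{as:past} and generates the same earnings growth. Moreover, long finite panels approximate the conclusion uniformly, even though no mixing rate is imposed.

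\begin{corollary}\label{co:finite}
For every integer $k\ge3$ and all $K,\varepsilon>0$ there is a $T$ with the following property. If two structures satisfy Assumptions \ref{as:stat} and \ref{as:past} with $E|w_t|^{k-2}\le K$ and $E|\eta_t|^{k+1}\le K$, and imply the same distribution of $(y_0,\ldots,y_T)$, then each of the first $k$ moments of their permanent shocks differs by at most $\varepsilon$.
\end{corollary}

Finally, the conventional moving average specification can replace the timing restriction as a source of identification for kurtosis.

\begin{lemma}\label{le:ma}
Suppose that two observationally equivalent structures satisfy Assumption \ref{as:stat} and have regular permanent shock distributions. Suppose that in each of them $w_t$ is a finite moving average of i.i.d.\ shocks with finite variance, which may depend on the permanent shocks at all leads and lags. Then the first four moments of the permanent shocks coincide.
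\end{lemma}

\section{Summary}

For regular i.i.d.\ permanent shocks and jointly stationary transitory income with a finite mean, an infinitely long panel identifies the mean, variance and skewness of the permanent shock and nothing else. If the permanent shock is independent of the past, the number of moments identified throughout the model is two more than the number of finite moments assumed for transitory income. These results require stationarity and long panels. They complement short panel results, which restrict the form of transitory income and its dependence across dates.

\appendix
\section{Appendix}

Tildes mark objects in the second structure. We write $S_n=\eta_1+\cdots+\eta_n$, $\kappa_m$ for the cumulants of $F$, $\|\cdot\|$ for the total variation norm, and $\|\cdot\|_m$ for the $L^m$ norm. The standard normal density and distribution function are $f$ and $\Phi$, and $H_3(u)=u^3-3u$. Constants $C$ may depend on $F$, $\wt F$ and the order of the moment under consideration.

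Under Assumption \ref{as:stat}, $y_n-y_0=S_n+O_P(1)$. By the law of large numbers and the central limit theorem, equivalent structures whose permanent shocks have finite variance agree on their mean and variance. When the distributions are regular, we therefore remove a linear trend and rescale so that both have mean zero and variance one.

We use two known results. Part (a) below is from Bhattacharya and Ranga Rao (1976, Theorem 19.5); see also Bally and Caramellino (2016). Part (b) is from Bobkov (2018).

\begin{theorem}\label{th:known}
Let $F$ be regular with mean zero and variance one.
\begin{enumerate}
\item[(a)] There are polynomials $P_1=\kappa_3H_3/6,P_2,\ldots$ such that, for every $J\ge1$, the law of $S_n/\sqrt n$ is within $o(n^{-J/2})$ in total variation of the signed density $e_n=f\cdot\big(1+\sum_{j=1}^Jn^{-j/2}P_j\big)$.
\item[(b)] For every $m\ge1$, the quantile coupling of $S_n$ with a $N(0,n)$ variable has an $L^m$ error that is bounded uniformly in $n$.
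\end{enumerate}
\end{theorem}

The next lemma controls one bisection. Let $A$ and $B$ be independent with law $F^{*\ell}$. Let $q_\ell(s,\cdot)$ be the quantile function of $(A-B)/2$ given $A+B=s$, and put
\[
b_\ell(s)=\sqrt{\ell/2}\;\Big|1+\frac{\kappa_3s}{4\ell}\Big|.
\]

\begin{lemma}\label{le:split}
Let $F$ be regular with mean zero and variance one. If $\Sigma\sim F^{*2\ell}$ and $\zeta\sim N(0,1)$ are independent, then for every integer $m\ge1$ there is a $C$ such that, for all $\ell\ge1$,
\[
\big\|q_\ell(\Sigma,\Phi(\zeta))-b_\ell(\Sigma)\zeta\big\|_m\le C\ell^{-1/4}.
\]
\end{lemma}

\textbf{Proof of Lemma \ref{le:split}:}
We may take $\ell$ large. Put $U=(A+B)/\sqrt{2\ell}$, $V=(A-B)/\sqrt{2\ell}$ and $h(u)=\kappa_3u/\sqrt{8\ell}$. Conditionally on the sum, the quantile coupling minimizes the $L^m$ distance. It is therefore enough to construct some standard normal $\zeta$, independent of $U$, with
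\begin{equation}\label{eq:goal}
\big\|V-|1+h(U)|\,\zeta\big\|_m\le C\ell^{-3/4}.
\end{equation}

By Theorem \ref{th:known}(a) with $J=4m$, the law of $(U,V)$ is within $O(\ell^{-2m})$ of the signed density
\[
e(u,v)=e_\ell\Big(\frac{u+v}{\sqrt2}\Big)\,e_\ell\Big(\frac{u-v}{\sqrt2}\Big).
\]
Let $L=\log\ell$ and $\rho=L^M/\ell$, where $M$ is a sufficiently large constant. The integral of $|e|$ outside $[-L,L]^2$ decays faster than any power of $\ell$. We have
\[
H_3\Big(\frac{u+v}{\sqrt2}\Big)+H_3\Big(\frac{u-v}{\sqrt2}\Big)=\frac{H_3(u)+3u(v^2-1)}{\sqrt2}.
\]
Hence, uniformly on $[-L,L]^2$,
\[
e(u,v)=f(u)f(v)\Big[1+\frac{\kappa_3H_3(u)}{6\sqrt{2\ell}}+h(u)(v^2-1)+O(\rho)\Big].
\]
On the same square, the $N(0,(1+h(u))^2)$ density equals $f(v)[1+h(u)(v^2-1)+O(\rho)]$. Let $g_u$ be this normal density conditioned on $[-L,L]$. Restrict $e$ to the square, where it is positive, and normalize it to a probability measure $\nu$. Then $\nu$ is within $O(\ell^{-2m})$ of the law of $(U,V)$, and its conditional density given $u$ is $\nu_u=(1+O(\rho))g_u$.

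Let $\Gamma_u$ be the distribution function of $g_u$. The distribution function of $\nu_u$ differs from $\Gamma_u$ by at most $C\rho\min(\Gamma_u,1-\Gamma_u)$. The normal Mills ratio is bounded on the half line, so $\min(\Gamma_u,1-\Gamma_u)\le Cg_u$ on $[-L,L]$. Equivalently, $(\Gamma_u^{-1})'(a)\le C/\min(a,1-a)$. It follows that the increasing map carrying $\nu_u$ to $g_u$ moves every point by $O(\rho)$.

The average total variation distance between conditional laws is at most twice the distance between the joint laws. So there is a $V'$ that has conditional law $\nu_U$ given $U$ when $|U|\le L$, and satisfies
\[
P(|U|>L\text{ or }V'\ne V)=O(\ell^{-2m}).
\]
On $\{|U|\le L\}$, apply the increasing map to $V'$. Then remove the truncation by changing the result on an event of conditional probability $O(\ell^{-2m})$, and divide by $1+h(U)$. This defines $\zeta$. On $\{|U|>L\}$, let $\zeta$ be an independent standard normal variable.

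Now $\zeta$ is standard normal given $U$. The difference in \eqref{eq:goal} is $O(\rho)$ outside an event of probability $O(\ell^{-2m})$. The difference is bounded in $L^{2m}$, so by the Cauchy--Schwarz inequality that event contributes $O(1/\ell)$ to the $L^m$ norm. This proves \eqref{eq:goal}. \hfill$\square$

\textbf{Proof of Theorem \ref{th:three}:}
\emph{Necessity.} Only the third moment remains, for $p\ge1$. Consider the observed statistic
\begin{equation}\label{eq:Y}
Y_n=n^{-3/2}\sum_{t=1}^n(y_{n+t}-y_t)=Z_n+\frac{R_n}{n},
\end{equation}
where
\[
Z_n=\frac1{\sqrt n}\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\eta_{n+1+j},\qquad
R_n=\frac1{\sqrt n}\sum_{t=1}^n(w_{n+t}-w_t).
\]
With $\bar w_n=n^{-1}\sum_{t=1}^nw_t$, we have $R_n/\sqrt n=2(\bar w_{2n}-\bar w_n)$. This tends to zero in $L^1$ by the mean ergodic theorem. Hence $E\sin Y_n=E\sin Z_n+o(n^{-1/2})$. Since $\sum_{|j|<n}(1-|j|/n)^m=2n/(m+1)+O(1)$,
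\[
\log Ee^{i\theta Z_n}=-\frac{\theta^2}3-\frac{i\kappa_3\theta^3}{12\sqrt n}+O(1/n).
\]
Therefore $\kappa_3=-12e^{1/3}\lim_n\sqrt n\,E\sin Y_n$ is identified.

\emph{Reduction of sufficiency to a coupling.} It is enough to find a stationary sequence $(\eta_t,\wt\eta_t,z_t)_{t\in\Z}$ in which $(\eta_t)$ is i.i.d.\ $F$, $(\wt\eta_t)$ is i.i.d.\ $\wt F$, and
\begin{equation}\label{eq:cob}
\eta_t-\wt\eta_t=z_t-z_{t-1},\qquad E|z_t|^p<\infty.
\end{equation}
Indeed, join this sequence to the given structure by making $(v_0,w)$ and $(\wt\eta,z)$ conditionally independent given the whole sequence $\eta$. The conditional laws of $w$ and of $(\wt\eta,z)$ commute with the time shift, so $(\eta,w,\wt\eta,z)$ is stationary. Set $\wt w_t=w_t+z_t$ and $\wt v_0=v_0-z_0$. Then Assumption \ref{as:stat} holds and $\wt y_t=y_t$ for all $t\ge0$.

For $p<1$, take the two structures constructed in the proof of Theorem \ref{th:past}(ii), which does not rely on the present theorem. Join them conditionally independently given their common sequence of earnings growth. The difference of their transitory components, the second minus the first, satisfies \eqref{eq:cob}.

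\emph{The coupling when three moments agree.} Let $n$ be a power of two and $S_0=\wt S_0=0$. Take $S_n$ and $\wt S_n$ to be quantile transforms of one normal variable. Suppose that both walks have been defined at the multiples of $2\ell$ in $[0,n]$. For each interval $[a,a+2\ell]$ between consecutive multiples, draw a new independent standard normal $\zeta$ and put
\begin{align*}
S_{a+\ell}&=\tfrac12(S_a+S_{a+2\ell})+q_\ell\big(S_{a+2\ell}-S_a,\Phi(\zeta)\big),\\
\wt S_{a+\ell}&=\tfrac12(\wt S_a+\wt S_{a+2\ell})+\wt q_\ell\big(\wt S_{a+2\ell}-\wt S_a,\Phi(\zeta)\big).
\end{align*}
Each midpoint receives its correct conditional law. After the step $\ell=1$, $S$ and $\wt S$ are therefore random walks with step distributions $F$ and $\wt F$.

Fix $m$, and let $\Delta_\ell$ be the maximum of $\|S_t-\wt S_t\|_m$ over the multiples $t$ of $\ell$. Theorem \ref{th:known}(b) gives $\Delta_n\le C$. Because $\kappa_3=\wt\kappa_3$, the function $b_\ell$ is the same for the two walks. Its Lipschitz constant is at most $|\kappa_3|\ell^{-1/2}$. Applying Lemma \ref{le:split} to each walk gives
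\[
\Delta_\ell\le(1+C\ell^{-1/2})\Delta_{2\ell}+C\ell^{-1/4}.
\]
Both $\ell^{-1/2}$ and $\ell^{-1/4}$ are summable over powers of two. Hence $\Delta_1\le C$ uniformly in $n$. The coupling does not depend on $m$, so this holds for every $m$.

Let $I$ be uniform on $\{1,\ldots,n\}$ and independent of the walks. Consider the sequence
\[
(\eta_{I+t},\ \wt\eta_{I+t},\ S_{I+t}-\wt S_{I+t})_{t\in\Z},
\]
with zero entries when $I+t\notin\{1,\ldots,n\}$. Its laws are tight in the product topology as $n\to\infty$. Any fixed window falls inside $\{1,\ldots,n\}$ with probability tending to one, and the laws of $I$ and $I+1$ differ by $O(1/n)$. So every limit point is stationary, has the required i.i.d.\ marginal sequences, and satisfies the identity in \eqref{eq:cob}. By Fatou's lemma, $z_t$ has all moments. \hfill$\square$

\textbf{Proof of Theorem \ref{th:past}(i):}
It is enough to treat finite $p$. Let $k=\lfloor p\rfloor$. The first two moments are already known to agree.

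\emph{The eigenfunction equation.} Let $x_t=\eta_t+w_t-w_{t-1}$ for $t\in\Z$. For $t\ge1$ this is earnings growth, so by stationarity $(x_t)_{t\in\Z}$ has the same law $\mu$ in both structures. Let $\G_t=\sigma(x_s:s\le t)$ and
\[
\phi(\theta)=Ee^{i\theta\eta_t},\qquad \psi_t(\theta)=E[e^{-i\theta w_t}\mid\G_t].
\]
We compute $\psi_t$ from a regular conditional distribution that is a fixed function of $(x_t,x_{t-1},\ldots)$. Thus $\psi_t$ and $\wt\psi_t$ are both defined on $(\mathbb R^\Z,\mu)$. Since $x_{t+1}-w_{t+1}=\eta_{t+1}-w_t$, Assumption \ref{as:past} gives
\begin{equation}\label{eq:eigen}
E[e^{i\theta x_{t+1}}\psi_{t+1}(\theta)\mid\G_t]=\phi(\theta)\psi_t(\theta),
\end{equation}
and likewise with tildes.

The rest of the proof uses only these equations and the integrability of the conditional absolute moments of order $k$. Shift-invariant events belong to $\G_t$ up to null sets. So these properties pass to almost every ergodic component of $\mu$, first for rational $\theta$ and then for all $\theta$ by continuity. We may therefore assume that $\mu$ is ergodic.

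We show by induction on $j=0,\ldots,k$ that there is a nonrandom polynomial $c$ with $c(0)=1$ such that
\begin{equation}\label{eq:ind}
\delta_t(\theta):=\wt\psi_t(\theta)-c(\theta)\psi_t(\theta)
\quad\text{satisfies}\quad \|\delta_t(\theta)\|_1=o(|\theta|^j)\quad\text{as }\theta\to0.
\end{equation}
For $j=0$ this holds with $c=1$, by dominated convergence.

\emph{If \eqref{eq:ind} holds for $j$, then the first $j+2$ moments agree.} Iterating \eqref{eq:eigen} gives
\[
E[e^{i\theta(x_1+\cdots+x_n)}\delta_n(\theta)]
=\big(\wt\phi(\theta)^n-\phi(\theta)^n\big)E\wt\psi_0(\theta)+\phi(\theta)^nE\delta_0(\theta).
\]
Since $\delta_t$ is stationary and $E\wt\psi_0(\theta)\to1$,
\begin{equation}\label{eq:powers}
\sup_n|\wt\phi(\theta)^n-\phi(\theta)^n|=o(|\theta|^j).
\end{equation}
Suppose that the cumulants first differ at an order $m$ with $3\le m\le j+2$. Take $n=\lfloor\theta^{-2}\rfloor$. As $\theta\downarrow0$, we have $|\phi(\theta)|^n\to e^{-\kappa_2/2}$ and
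\[
n\log\frac{\wt\phi(\theta)}{\phi(\theta)}\sim\frac{i^m(\wt\kappa_m-\kappa_m)}{m!}\,\theta^{m-2}.
\]
So $|\wt\phi(\theta)^n-\phi(\theta)^n|$ has exact order $\theta^{m-2}$. This contradicts \eqref{eq:powers}, because $m-2\le j$.

\emph{If \eqref{eq:ind} holds for $j<k$, then it holds for $j+1$.} Since $j+1\le p$, both $\psi_t$ and $\wt\psi_t$ have Taylor expansions of order $j+1$ in $L^1$. By \eqref{eq:ind}, the coefficients of $\delta_t$ up to order $j$ vanish. Hence
\[
\delta_t(\theta)=\theta^{j+1}d_t+o(|\theta|^{j+1})\quad\text{in }L^1,
\]
where $d_t$ is a fixed integrable function of $(x_t,x_{t-1},\ldots)$. By \eqref{eq:eigen},
\[
E[e^{i\theta x_{t+1}}\delta_{t+1}(\theta)\mid\G_t]
=\phi(\theta)\delta_t(\theta)+\big(\wt\phi(\theta)-\phi(\theta)\big)\wt\psi_t(\theta).
\]
The previous step gives $\wt\phi(\theta)-\phi(\theta)=o(|\theta|^{j+2})$. Dividing by $\theta^{j+1}$ and letting $\theta\to0$ yields $E[d_{t+1}\mid\G_t]=d_t$.

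This martingale is bounded in $L^1$, so it converges and $d_{t+1}-d_t\to0$ almost surely. By stationarity $d_{t+1}=d_t$, and by ergodicity $d_t$ is a constant $d$. Replacing $c(\theta)$ with $c(\theta)+d\theta^{j+1}$ gives \eqref{eq:ind} for $j+1$.

Thus \eqref{eq:ind} holds for $j=k$, and the first $k+2$ moments agree. \hfill$\square$

\textbf{Proof of Theorem \ref{th:past}(ii):}
\emph{A smoothing bound.} For every integer $m$ with $2\le m\le r$, and all $a,b\ge0$,
\begin{equation}\label{eq:smooth}
\|(F-\wt F)*F^{*a}*\wt F^{*b}\|\le C(1+a+b)^{-(m+1)/2}.
\end{equation}
To see this, suppose by symmetry that $a\ge b$ and $a\ge1$. By Theorem \ref{th:known}(a), $F^{*a}$ is within $Ca^{-(m+1)/2}$ of the signed density $g(s)=a^{-1/2}e_a(s/\sqrt a)$, and $\|g^{(m+1)}\|_1\le Ca^{-(m+1)/2}$. Taylor's formula gives
\[
\Big\|g(\cdot-u)-\sum_{j=0}^m\frac{(-u)^j}{j!}g^{(j)}\Big\|_1\le|u|^{m+1}\|g^{(m+1)}\|_1.
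\]
Integrate in $u$ against $F-\wt F$. The polynomial terms cancel because the first $m$ moments agree. Convolution with $\wt F^{*b}$ does not increase the norm, and \eqref{eq:smooth} follows.

Let $G=F^{*N}$, $\wt G=\wt F^{*N}$ and $k_n=\|(G-\wt G)*G^{*(n-1)}\|$ for $n\ge1$. Since
\[
G-\wt G=(F-\wt F)*\sum_{a=0}^{N-1}F^{*a}*\wt F^{*(N-1-a)},
\]
\eqref{eq:smooth} gives $k_n\le CN(Nn)^{-(m+1)/2}$. Using $m=2$, fix $N$ so large that $\sum_nk_n\le1/2$. For this $N$, we also have $\sum_nn^\gamma k_n<\infty$ for every $\gamma<(r-1)/2$.

\emph{Matching stopping times.} Let $\alpha_0=\beta_0$ be the unit mass at zero. With $\wedge$ denoting the minimum of two measures, define
\[
\sigma_n=(\alpha_{n-1}*G)\wedge(\beta_{n-1}*\wt G),\qquad
\alpha_n=\alpha_{n-1}*G-\sigma_n,\qquad
\beta_n=\beta_{n-1}*\wt G-\sigma_n.
\]
If the first walk has not stopped before time $nN$ and is then at $s$, stop it with probability $\frac{d\sigma_n}{d(\alpha_{n-1}*G)}(s)$. Call this randomized stopping time $\tau$. Define $\wt\tau$ in the same way from $\beta_{n-1}*\wt G$. By induction, $\alpha_n$ and $\beta_n$ are the laws of the two positions at time $nN$ restricted to the events of not having stopped. They have the same mass $\pi_n=P(\tau>nN)$, and
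\begin{equation}\label{eq:match}
P(\tau=nN,\ S_\tau\in\cdot)=\sigma_n=P(\wt\tau=nN,\ \wt S_{\wt\tau}\in\cdot).
\end{equation}

We have $\alpha_n-\beta_n=(\alpha_{n-1}-\beta_{n-1})*G+\beta_{n-1}*(G-\wt G)$. Iterating,
\[
\alpha_n-\beta_n=\sum_{j=0}^{n-1}\beta_j*(G-\wt G)*G^{*(n-1-j)}.
\]
For $n\ge1$ the measures $\alpha_n$ and $\beta_n$ are mutually singular, so
\begin{equation}\label{eq:renew}
2\pi_n\le\sum_{j=0}^{n-1}\pi_jk_{n-j}.
\end{equation}
Let $0<\gamma<(r-1)/2$ and $\omega_n=(1+\epsilon n)^\gamma$. By dominated convergence we can choose $\epsilon>0$ with $\sum_n\omega_nk_n\le1$. Since $\omega_n\le\omega_j\omega_{n-j}$, \eqref{eq:renew} shows that every partial sum $M$ of $\sum_{n\ge0}\omega_n\pi_n$ satisfies $M\le1+M/2$. Hence
\begin{equation}\label{eq:tau}
E\tau^{1+\gamma}<\infty\qquad\text{for }0<\gamma<(r-1)/2.
\end{equation}

\emph{The two structures.} Consider a Markov chain that records the time since the last reset and the sum $D_t$ of the shocks since that reset. In each period draw $\eta_t\sim F$ independently of the past and add it to the sum. Then apply the stopping rule above, and reset both coordinates to zero if it says to stop.

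The return time to $(0,0)$ has the law of $\tau$, whose mean is finite. So the chain, together with $\eta_t$, has a stationary version indexed by $\Z$, in which
\[
E|D_t|^s=\frac1{E\tau}\sum_{j\ge0}E\big[|S_j|^s1\{\tau>j\}\big].
\]
For $0<s<r-1$, choose $\gamma\in(s/2,(r-1)/2)$. All moments of $S_j/\sqrt j$ are bounded. For any $\lambda\in(0,1)$, H\"older's inequality and \eqref{eq:tau} therefore bound the term with $j\ge1$ by $Cj^{s/2-\lambda(1+\gamma)}$. This is summable for $\lambda$ close to one. Since $p<r-1$ when $p$ is finite, $D_t$ has the moments required in Assumption \ref{as:stat}.

Set $w_t=-D_t$ and $v_0=D_0$. Assumptions \ref{as:stat} and \ref{as:past} hold, and $y_0=0$. Earnings growth is $\eta_t+D_{t-1}-D_t$. It equals the sum over the completed cycle at a reset and is zero at all other dates. Thus earnings growth is a function of a stationary marked renewal process, whose law is determined by the law of $(\tau,S_\tau)$. By \eqref{eq:match}, the same construction with $\wt F$ and $\wt\tau$ gives an observationally equivalent structure. \hfill$\square$

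\textbf{Proof of Corollary \ref{co:finite}:}
Otherwise there is a violating pair of structures for every $T$. The moment bounds make the laws of $(\eta_t,w_t)_{t\in\Z}$ tight, so along a subsequence both members of the pair converge weakly. Stationarity and Assumption \ref{as:past} pass to the limit, and so do the moment bounds, by Fatou's lemma. The two limits have the same law of earnings growth, so they are observationally equivalent once we set $v_0=-w_0$ in each. By Theorem \ref{th:past}(i) with $p=k-2$, their first $k$ permanent shock moments agree. These moments converge along the subsequence by uniform integrability, which is a contradiction. \hfill$\square$

\textbf{Proof of Lemma \ref{le:ma}:}
The first three moments agree by Theorem \ref{th:three}. In \eqref{eq:Y}, $R_n$ is now bounded in $L^2$ and has a normal limit, possibly degenerate. Along a subsequence, $(Z_n,R_n)$ and $(\wt Z_n,\wt R_n)$ converge in law to pairs $(Z,R)$ and $(\wt Z,\wt R)$. Both pairs have normal marginals, and $Z$ and $\wt Z$ are $N(0,2/3)$. Along this subsequence,
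\[
Ee^{i\theta Y_n}=Ee^{i\theta Z_n}+\frac{i\theta}nE[Re^{i\theta Z}]+o(1/n).
\]
The same expansion holds with tildes, with the same left side. Also,
\[
n\big(Ee^{i\theta Z_n}-Ee^{i\theta\wt Z_n}\big)\to\frac{\kappa_4-\wt\kappa_4}{60}\,\theta^4e^{-\theta^2/3}.
\]
So the function $h(z)=E[\wt R\mid\wt Z=z]-E[R\mid Z=z]$ satisfies, for all $\theta$,
\[
i\theta E[h(Z)e^{i\theta Z}]=\frac{\kappa_4-\wt\kappa_4}{60}\,\theta^4e^{-\theta^2/3}.
\]
If $\kappa_4\ne\wt\kappa_4$, Fourier inversion shows that $h$ is a polynomial of degree three, and so $Ee^{h(Z)}=\infty$. But the Cauchy--Schwarz and Jensen inequalities give $Ee^{h(Z)}\le(Ee^{2\wt R}\,Ee^{-2R})^{1/2}<\infty$. Hence $\kappa_4=\wt\kappa_4$. \hfill$\square$

\section*{References}
{\small
Alsmeyer, G. and C. Mukherjee (2019). On null-homology and stationary sequences. arXiv:1910.07378.

Arellano, M., R. Blundell and S. Bonhomme (2017). Earnings and consumption dynamics: A nonlinear panel data framework. \emph{Econometrica} 85, 693--734.

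Bally, V. and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.

B\'artfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Scientiarum Mathematicarum Hungarica} 1, 161--168.

Ben-Moshe, D. (2018). Identification of joint distributions in dependent factor models. \emph{Econometric Theory} 34, 134--165.

Ben-Moshe, D. (2023). Identifying an earnings process with dependent contemporaneous income shocks. arXiv:2303.08460.

Beveridge, S. and C. R. Nelson (1981). A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the `business cycle'. \emph{Journal of Monetary Economics} 7, 151--174.

Bhattacharya, R. N. and R. Ranga Rao (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

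Bobkov, S. G. (2018). Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probability Theory and Related Fields} 170, 229--262.

Bonhomme, S. and J.-M. Robin (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. \emph{Review of Economic Studies} 77, 491--533.

Chow, Y. S., H. Robbins and H. Teicher (1965). Moments of randomly stopped sums. \emph{Annals of Mathematical Statistics} 36, 789--799.

Cochrane, J. H. (1988). How big is the random walk in GNP? \emph{Journal of Political Economy} 96, 893--920.

Guvenen, F., F. Karahan, S. Ozkan and J. Song (2021). What do data on millions of U.S. workers reveal about lifecycle earnings dynamics? \emph{Econometrica} 89, 2303--2339.

Hal\'asz, G. and P. Major (1977). Reconstructing the distribution from partial sums of samples. \emph{Annals of Statistics} 5, 987--998.

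Hansen, L. P. and J. A. Scheinkman (2009). Long-term risk: An operator approach. \emph{Econometrica} 77, 177--234.

Hu, Y., R. Moffitt and Y. Sasaki (2019). Semiparametric estimation of the canonical permanent-transitory model of earnings dynamics. \emph{Quantitative Economics} 10, 1495--1536.

Jacobson, L. S., R. J. LaLonde and D. G. Sullivan (1993). Earnings losses of displaced workers. \emph{American Economic Review} 83, 685--709.

Koml\'os, J., P. Major and G. Tusn\'ady (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 32, 111--131, and 34, 33--58.

Rost, H. (1971). The stopping distributions of a Markov process. \emph{Inventiones Mathematicae} 14, 1--16.

Schmidt, K. (1977). \emph{Cocycles on Ergodic Transformation Groups}. Macmillan of India.
}

\end{document}
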